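# Off-Policy Estimation of Long-Term Average Outcomes under Drifting Dynamics: Two Trajectories Suffice and One Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that use a micro-randomized trial to evaluate a mobile health policy usually assume that the state evolves in the same way at every time point. We remove this assumption. The trial has $T$ time points and few individuals, and the transition density may change in any direction by an amount $\delta$ from one time point to the next. The target is the average outcome under a policy other than the one used in the trial. With two individuals who share the same dynamics, we obtain mean squared error of order $1/T$, together with confidence intervals, whenever $\delta\le T^{-\alpha}$ for some $\alpha>0$. The state space may be finite or continuous. This condition on $\delta$ is also necessary, for any fixed number of individuals, if the state space is rich enough. With one individual the parametric rate is lost once $\alpha<1/6$. On a finite state space the minimax mean squared error is then of exact order $(\log T)^m/T$ for $1/(4m+6)<\alpha<1/(4m+2)$, $m=1,2,\dots$

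## 1 Introduction

A mobile health (mHealth) policy decides, several times a day, whether to send a treatment such as an activity suggestion. Liao, Klasnja and Murphy (2021) showed how to estimate the long-term average outcome of such a policy from a micro-randomized trial (MRT) that was run under a different policy. Their method pools transitions from all time points, so it requires the transition kernel to be the same throughout the study. They point out that this is doubtful when engagement and burden are not measured, and they leave the treatment of non-stationarity as an open problem.

The problem is hardest in trials with few individuals and many time points. Their HeartSteps analysis had 37 individuals and 210 time points, and the planned study had about 2,000 time points. In such a trial the kernel at a given time cannot be estimated by pooling over individuals. If the kernel drifts, pooling over nearby times gives only a crude estimate. It is then unclear whether long follow-up still yields the usual precision.

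We determine how much drift can be tolerated. Let $\delta$ bound the change in the kernel between consecutive time points. Table 1 gives the minimax mean squared error when $\delta=T^{-\alpha}$. Two individuals attain the parametric rate for every $\alpha>0$. One individual pays a power of $\log T$, and we identify the power. If $\delta$ decays more slowly than every power of $T$, no fixed number of individuals attains the parametric rate on a continuous state space.

*Table 1: Order of the minimax mean squared error. The first row is for finite state spaces.*

| | $\alpha>\frac16$ | $\frac1{10}<\alpha<\frac16$ | $\frac1{4m+6}<\alpha<\frac1{4m+2}$ |
|---|---|---|---|
| One individual | $1/T$ | $(\log T)/T$ | $(\log T)^m/T$ |
| Two individuals | $1/T$ | $1/T$ | $1/T$ |

Section 2 states the model and Section 3 discusses earlier work. Section 4 constructs the estimators, Section 5 gives the results, and Section 6 describes what remains open. The proofs are in Supplements A–C.

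## 2 Distributional Assumptions and Goal

We observe $n$ independent copies of a trajectory $\{S_1,A_1,\dots,S_T,A_T,S_{T+1}\}$. The action space $\mathcal A$ is finite. The state space $\mathcal S$ is either $[0,1]^d$ or a finite set with at least two elements, and $\mu$ is the uniform probability measure on $\mathcal S$. Given the history, $S_{t+1}$ has density $p_t(\cdot\mid S_t,A_t)$ with respect to $\mu$. The sequence $(p_t)$ and the law of $S_1$ are unknown. As in Liao et al. (2021), the reward is a known function $R_{t+1}=r(S_t,A_t,S_{t+1})$. We take $|r|\le1$.

For a given Markov target policy $\pi$, the goal is to estimate
$$\eta_T^\pi=\frac1T\sum_{t=1}^T\mathbb E_\pi R_{t+1}.$$
When $p_t$ does not depend on $t$, this is within $O(1/T)$ of the long-term average reward studied by Liao et al. (2021).

**Assumption 1.** Actions are drawn from a known Markov behavior policy with $\pi_b(a\mid s)\ge p_{\min}>0$.

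**Assumption 2.** For some $\kappa\in(0,1/4]$, we have $\kappa\le p_t\le1/\kappa$ for all $t$. If $\mathcal S=[0,1]^d$, each $p_t$ is also Hölder in $(s,s')$, with a fixed positive constant and a fixed exponent $\beta\in(0,1]$.

**Assumption 3.** $\|p_{t+1}-p_t\|_\infty\le\delta$ for all $t$.

Assumption 3 imposes no trend or periodicity. With $\delta=T^{-\alpha}$, the kernel can move between any two admissible kernels on the order of $T^{1-\alpha}$ times during the trial.

Let $\mathcal R_{n,T}(\delta)=\inf_{\hat\eta}\sup\mathbb E(\hat\eta-\eta^\pi_T)^2$, where the supremum is over initial laws and over sequences satisfying Assumptions 2 and 3. Our upper bounds hold for all $(\pi_b,\pi,r)$. Our lower bounds use the *standard design*: $\mathcal A=\{-1,1\}$, $\pi_b$ is a fair coin, $\pi$ always chooses $1$, and $r$ is a function of $S_{t+1}$ specified in the proof.

Write $\rho_t=\pi(A_t\mid S_t)/\pi_b(A_t\mid S_t)$. Let $P_t$ and $B_t$ be the state-to-state kernels under $\pi$ and $\pi_b$. Let $d_t^\pi$ be the law of $S_t$ under $\pi$, and let $r_t^\pi(s)=\mathbb E_\pi(R_{t+1}\mid S_t=s)$. A signed measure $x$ has *mass* $x(\mathcal S)$ and total variation norm $\|x\|_1$. By Assumption 2,
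$$\max\{\|xP_t\|_1,\|xB_t\|_1\}\le(1-\kappa)\|x\|_1\quad\text{whenever $x$ has mass zero.}\tag{1}$$

Constants $C,c>0$ and $\gamma\in(0,1)$ may change from line to line. They may depend on $\alpha$ and on the fixed quantities above, but not on $T$ or $(p_t)$. All bounds are stated for sufficiently large $T$.

## 3 Related Work

For time-homogeneous processes, parametric-rate off-policy inference is developed by Liao et al. (2021, 2022), Kallus and Uehara (2022) and Shi et al. (2022). Xie et al. (2019), Yin and Wang (2020) and Kallus and Uehara (2020) allow a different kernel at each time, but they learn it from a growing number of trajectories.

One could apply a doubly robust method in a moving window. A window of length $W$ estimates the kernel with error of order $W^{-1/2}+W\delta$ at best, which is at least of order $\delta^{1/3}$. The usual requirement that this error be $o(T^{-1/4})$ then needs $\alpha>3/4$.

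The closest work is Johari, Peng and Xing (2025). They consider the same type of estimand, with one trajectory, a finite state space and arbitrary time-varying kernels. Their truncated policy gradient estimator has a bias bound that is quadratic in the effect of treatment on the transitions and does not vanish as $T$ grows. Hu and Wager (2023) truncate the product of importance ratios, which gives a polynomially slower rate that is optimal when the state is partly hidden. Hu and Wager (2022) handle time-varying kernels by changing the design to a switchback experiment. We are not aware of earlier minimax rates under Assumption 3, or of a difference in rate between one and two trajectories.

We use several known ideas.

- Removing bias to high order goes back to Bhattacharyya (1946), Waterman and Lindsay (1996) and Robins et al. (2008). See also Mackey et al. (2018) and Bonhomme et al. (2024).
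- Replacing a product of importance ratios by a ratio of multi-step densities is a form of conditional importance sampling (Rowland et al., 2020).
- Two coupled chains are used to remove bias in simulation by Glynn and Rhee (2014).
- Independent pilot samples are used to reduce bias by Newey and Robins (2018), and inside Taylor expansions by Koltchinskii and Li (2023).
- The lower bounds compare two mixtures (Tsybakov, 2009).

The difficulty here is that a correction of any fixed order involves kernels at arbitrarily distant times. The question is whether its variance can stay bounded as that distance grows.

## 4 Estimators for Off-Policy Evaluation

### 4.1 Weights and their mean measures

To estimate $\mathbb E_\pi R_{t+1}$ we use the window $t-L,\dots,t$, where $L=\lceil C_0\log T\rceil$ and $C_0$ is a large constant. Within the window we label time by $u=0,\dots,L$.

A *unit* is either one individual or a pair of individuals. Its state is $X_u$, and its kernels under $\pi$ and $\pi_b$ are $\mathbf P_u$ and $\mathbf B_u$. For a pair these are product kernels. Let $\varrho_u$ be the product of the ratios $\rho_u$ of its members.

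A *weight process* is a sequence $y=(y_0,\dots,y_L)$ in which $y_u$ is a function of the window up to $X_u$. Its *mean measure* is
$$[y]_u(dx)=\mathbb E\{y_u\mathbf 1(X_u\in dx)\}.$$
We seek weights of moderate size whose mean measure reproduces $d_t^\pi$. We build them from three operations, which are written on the right and applied from left to right. With $y_{-1}=0$,
$$(y\mathsf B)_u=y_{u-1},\qquad(y\mathsf P)_u=y_{u-1}\varrho_{u-1},\qquad(y\mathsf G_g)_u=y_u+\sum_{l=1}^uy_{u-l}\,g_l(X_{u-l},X_u).$$
By the Markov property, $[y\mathsf B]_u=[y]_{u-1}\mathbf B_{u-1}$, $[y\mathsf P]_u=[y]_{u-1}\mathbf P_{u-1}$, and
$$[y\mathsf G_g]_u(dx')=[y]_u(dx')+\sum_{l=1}^u\int[y]_{u-l}(dx)\,g_l(x,x')\,(\mathbf B_{u-l}\cdots\mathbf B_{u-1})(x,dx').\tag{2}$$
Each operation therefore induces a linear operator on mean measures, which we denote by the same symbol.

Let $\Theta$ be the set of transition densities with values in $[\kappa/2,2/\kappa]$. For a working kernel $\theta\in\Theta$, let $\bar{\mathbf P}$ and $\bar{\mathbf B}$ be the corresponding kernels of the unit. Their powers converge to $\bar{\mathbf P}^\infty$ and $\bar{\mathbf B}^\infty$. Let $\eta(\theta)$ be the long-term average reward of $\pi$ under $\theta$.

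Given signed kernels $M=(M_l)_{l\ge1}$, set
$$g_l^M(x,\cdot)=\frac{dM_l(x,\cdot)}{d\bar{\mathbf B}^l(x,\cdot)}.$$
We call $\mathsf G_{g^M}$ the *transfer* for $M$. If $\theta$ were the true kernel throughout the window, the transfer would act on mean measures as the convolution
$$(x\bar{\mathsf G})_u=x_u+\sum_{l=1}^ux_{u-l}M_l.\tag{3}$$
When $M_l$ decays geometrically, a transfer keeps weights bounded, unlike a long product of importance ratios.

### 4.2 Two individuals

By (1), the chain forgets an error of mass zero. It never forgets an error in mass, and a transfer built from an incorrect $\theta$ generally creates such an error. A pair avoids this problem. If a weight changes sign when the two trajectories are exchanged, its mean measure has mass exactly zero, whatever the kernels are.

Label the individuals by superscripts $1$ and $2$. Let $y^0_0=0$ and $y^0_u=\rho^1_{u-1}-\rho^2_{u-1}$. Let $\mathsf G$ be the transfer for $M_l=\bar{\mathbf P}^l-\bar{\mathbf P}^\infty$, which approximately inverts $I-\mathsf P$ on measures of mass zero. We correct its error repeatedly by setting
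$$\mathsf D=I-\mathsf G(I-\mathsf P),\qquad w=y^0(I+\mathsf D+\dots+\mathsf D^{k-1})\mathsf G,\tag{4}$$
and we define
$$\psi_t(\theta)=\tfrac12(1+w_L)\rho^1_tR^1_{t+1}+\tfrac12(1-w_L)\rho_t^2R^2_{t+1}.$$

A crude working kernel is enough. Let $\omega=\min(\alpha/2,1/4)$, $W=\lceil T^\omega\rceil$ and $k=\lceil9d/(\omega\beta)\rceil$, where $d=\beta=1$ if $\mathcal S$ is finite. Partition $\mathcal S$ into cells: single points if $\mathcal S$ is finite, and otherwise cubes of side $1/\lceil W^{1/(8d)}\rceil$. Among the first individual's last $W$ transitions up to time $t-2L$, let $N(I,a,J)$ count those from cell $I$ to cell $J$ under action $a$. Put
$$\hat\theta_t(s'\mid s,a)=\frac{N(I,a,J)}{\mu(J)\sum_{J'}N(I,a,J')},\qquad s\in I,\ s'\in J.$$
If this is undefined or lies outside $\Theta$, put $\hat\theta_t\equiv1$.

The estimate from one pair is $T^{-1}\sum_{t>W+2L}\psi_t(\hat\theta_t)$. Let $\hat\eta$ be the average of these estimates over $n'=\lfloor n/2\rfloor$ disjoint pairs. With $\hat\xi_t=\psi_t(\hat\theta_t)-\eta(\hat\theta_t)$, we estimate its variance by
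$$\hat s^2=(n'T)^{-2}\sum_{\text{pairs}}\ \sum_{|t-t'|\le L}\hat\xi_t\hat\xi_{t'}.$$

### 4.3 One individual

Now let $\mathcal S$ be finite and let the unit be one individual. Fix an integer $m\ge0$ and put $k=2m+2$.

The randomization supplies another source of weights with mass exactly zero. The operation $\mathsf C=\mathsf P-\mathsf B$ multiplies a weight by $\rho-1$, which has conditional mean zero. To carry such weights forward without changing their mass, we can use the cumulative sum $\mathsf N=(I-\mathsf B)^{-1}$. Each use of $\mathsf N$ multiplies the variance by about $L$, so we arrange to use it only once for every two orders of accuracy.

Let $q=|\mathcal S|-1$, and let $\chi$ be the characteristic polynomial of $\bar B$ acting on row vectors of mass zero. Define $c_{l,j}$ by $z^l\equiv\sum_{j<q}c_{l,j}z^j\pmod{\chi(z)}$. We use the following transfers:

- $\mathsf J_j$ for $M_l=c_{l+j,j}I$, where $j=0,\dots,q-1$;
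- $\mathsf H_0$ for $M_l=(\bar P-\bar B)\bar P^{l-1}$;
- $\mathsf N_0$ for $M_l=\bar B^l-\bar B^\infty$.

From these we form
$$\mathsf F=\sum_{j<q}\mathsf J_j\mathsf C\mathsf B^j,\qquad\mathsf E=\mathsf C-\mathsf F(I-\mathsf B),\qquad\mathsf Q=I-(I-\mathsf F)\mathsf H_0,\qquad\mathsf H=\mathsf H_0\sum_{j<k}\mathsf Q^j,$$
$$\mathsf U_1=\mathsf E\mathsf N_0\mathsf H,\qquad\mathsf U_2=\mathsf E(\mathsf N-\mathsf N_0)\mathsf H,\qquad w=\mathbf 1\,\mathsf H\sum_{i_1+\dots+i_j<k}\mathsf U_{i_1}\cdots\mathsf U_{i_j}.\tag{5}$$
Here $\mathbf 1$ is the constant weight process. The last sum is over all words in $\{1,2\}$ with total less than $k$, including the empty word.

Let $V(\theta)$ be the relative value function of $\pi$ under $\theta$. It solves $\eta+V=\bar r^\pi+\bar PV$ and is normalized to vanish at a fixed state. Collect $\eta(\theta)$, $V(\theta)$ and the coefficients $g^M$ of the transfers above in an array $\Xi(\theta)$. We measure arrays by the sum of the absolute values of their entries. Formula (5) defines $w(\Xi)$ for any array $\Xi$ of this shape. It is a polynomial in $\Xi$ whose degree is at most some $K$ depending only on $m$.

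To reach the exact thresholds we must also remove the bias caused by noise in the working kernel. Assume $\alpha>1/(4m+6)$. Choose $\omega>0$ and an integer $K'$ such that
$$4\omega\le\min(\alpha,1),\qquad(2m+3)(\alpha-2\omega)>\tfrac12,\qquad(K'+1)\omega\ge2\alpha,\tag{6}$$
and let $W=\lceil T^\omega\rceil$. For $i=0,\dots,K$, *slot* $i$ consists of the $W$ transitions that begin at time $t-2L-(i+1)(W+2L)$.

Within a slot, take the successors of the first $(K'+1)\lfloor cW\rfloor$ visits to each state–action pair, where $c$ is a small constant. Split them into $K'+1$ equal groups, which give frequency estimates $\hat\theta_0,\dots,\hat\theta_{K'}$. Project $\hat\theta_0$ onto $\Theta$, and set
$$\hat\Xi_{t,i}=\sum_{j=0}^{K'}\frac1{j!}\nabla^j\Xi(\hat\theta_0)[\hat\theta_1-\hat\theta_0,\dots,\hat\theta_j-\hat\theta_0].\tag{7}$$
If some pair has too few visits, set $\hat\Xi_{t,i}=0$.

Read $\hat\eta_t$ and $\hat V_t$ from $\hat\Xi_{t,0}$. Combine the other slots by
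$$\hat w_t=\sum_{\emptyset\ne I\subseteq\{1,\dots,K\}}a_I\,w_L\Big(\frac1{|I|}\sum_{i\in I}\hat\Xi_{t,i}\Big),\qquad a_I=\frac{(-1)^{K-|I|}|I|^K}{K!}.\tag{8}$$
This is the polarization formula for the homogeneous polynomial $(\Xi,z)\mapsto z^Kw_L(\Xi/z)$. Hence $\sum_Ia_I=1$, and $\hat w_t$ is affine in each $\hat\Xi_{t,i}$ separately. With $t_0=(K+2)(W+2L)$, the estimator is
$$\tilde\eta=\frac1T\sum_{t>t_0}\Big[\hat\eta_t+\hat w_t\rho_t\big\{R_{t+1}+\hat V_{t+1}(S_{t+1})-\hat V_t(S_t)-\hat\eta_t\big\}\Big].\tag{9}$$

## 5 Theoretical Results

We begin with the estimator of Section 4.2.

**Theorem 1 (Two or More Individuals).** *Suppose Assumptions 1–3 hold with $\delta=T^{-\alpha}$ for some $\alpha>0$. For $2\le n\le\sqrt T$,*
$$\mathbb E(\hat\eta-\eta^\pi_T)^2\le\frac C{nT},$$
*where $C$ does not depend on $n$. If $n\ge2$ is fixed, then $(\hat\eta-\eta_T^\pi)/\hat s\Rightarrow N(0,1)$ along every sequence of such models for which $\liminf T\operatorname{Var}(\hat\eta)>0$.*

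Thus $\hat\eta\pm1.96\,\hat s$ is an asymptotic 95% confidence interval with length of order $T^{-1/2}$. This holds although the kernel may be estimable only at an arbitrarily slow polynomial rate. The next result shows that the condition on the drift cannot be relaxed.

**Theorem 2 (Necessity of Polynomial Drift).** *Fix $n\ge1$, and let $\mathcal S$ be $[0,1]^d$ or a finite set with more than $2n$ elements. In the standard design, for every integer $k\ge2$ and every $0<\alpha<1/(2k)$,*
$$\liminf_{T\to\infty}T\,\mathcal R_{n,T}(T^{-\alpha})\ge c\,\frac{(4/3)^k}{nk},$$
*where $c>0$ is an absolute constant.*

In particular, the constant in Theorem 1 must grow exponentially in $1/\alpha$. Since $\mathcal R_{n,T}(\delta)$ is nondecreasing in $\delta$, the two theorems combine as follows.

**Corollary 1 (Tolerable Drift).** *In the setting of Theorem 2 with $n\ge2$, we have $\mathcal R_{n,T}(\delta_T)=O(1/T)$ if and only if there is an $\alpha>0$ with $\delta_T\le T^{-\alpha}$ for all large $T$.*

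For a single individual the answer is different.

**Theorem 3 (One Individual).** *Let $\mathcal S$ be finite, let $m\ge0$ be an integer, and suppose Assumptions 1–3 hold with $\delta=T^{-\alpha}$, $\alpha>0$.*

*(i) If $\alpha>1/(4m+6)$, then $\mathbb E(\tilde\eta-\eta_T^\pi)^2\le C(\log T)^m/T$.*

*(ii) If $\alpha<1/(4m+2)$ or $m=0$, then $\mathcal R_{1,T}(\delta)\ge c(\log T)^m/T$ in the standard design.*

*Hence the minimax rate is $1/T$ for $\alpha>1/6$, and it is $(\log T)^m/T$ for $1/(4m+6)<\alpha<1/(4m+2)$.*

The logarithms have a concrete source. Seen through one trajectory, a Markov process with randomly drifting kernels can have exactly the law of a non-Markov process in which a product of $m$ earlier treatments shifts the next state. This takes $2m+1$ small perturbations of the kernel, so the shift can exceed $T^{-1/2}$ when $\delta^{2m+1}$ does. The earlier treatments can lie anywhere among the last $c\log T$ time points. There are about $(\log T)^m$ such interactions, and each adds about $1/T$ to the error. Theorem 1 shows that a second trajectory with the same kernels removes this difficulty.

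It matters that the kernels are shared.

**Corollary 2 (Individual-Specific Dynamics).** *Fix $n$, and allow each of $n$ independent individuals to have their own kernel sequence. Then Theorem 3 gives the minimax rate for the average of their values $\eta_T^\pi$.*

For the upper bound, average the individual estimators. For the lower bound, fix the kernels of all individuals but one.

## 6 Discussion

Time homogeneity is not needed for parametric-rate inference about average outcomes in an MRT. Polynomially small drift per time point is enough, provided that the randomization probabilities are known and two individuals share the dynamics.

Our assumptions are not nested with those of Liao et al. (2021). They allow history-dependent behavior policies, whereas (2) uses a Markov one. They also restrict value functions and density ratios, whereas we restrict transition densities. Our estimand is the average over the study period, since a forecast beyond that period would require a model for future drift.

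Several questions remain. We have not determined the rate at the boundary values $\alpha=1/(4m+6)$, or the rate for one individual on a continuous state space. The estimators require known lower bounds on $\alpha$, $\beta$ and $\kappa$. They were designed to establish rates, their constants may be large, and we have not studied them numerically.

## Supplement A: Proof of Theorem 1

For a sequence of measures write $\|x\|=\max_u\|x_u\|_1$. Call $x$ *balanced* if every $x_u$ has mass zero. Every kernel of a unit, true or working, has density at least $\kappa^2/4$. So (1) holds for these kernels with some factor $\gamma<1$, and $(I-\mathsf P)^{-1}$ and $(I-\mathsf B)^{-1}$ have norm at most $C$ on balanced sequences.

Let $\mathcal F_t$ be the history of the unit up to its state at time $t$. We use the following consequence of (1).

> **Mixing.** The conditional law of the data from time $t+j$ onward, given $\mathcal F_t$, is within $C\gamma^j$ in total variation of its unconditional law. Hence the joint law of $j$ data segments separated by at least $L$ steps is within $Cj\gamma^L$ of the product of their laws.

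None of the values of $\gamma$ below depends on $C_0$, and we choose $C_0$ so that $\gamma^L\le T^{-10}$. A bar over an operator on mean measures means that the true kernels are replaced by those of $\theta$ and each transfer is replaced by its convolution (3).

**Lemma 1.** *Suppose that $\|p_u-\theta\|_\infty\le\varepsilon$ throughout the window, that the density of $M_l$ is bounded by $C\gamma^l$, and that $\sum_l\|g_l-g_l^M\|_\infty\le\varepsilon$. Then $\mathsf B-\bar{\mathsf B}$, $\mathsf P-\bar{\mathsf P}$ and $\mathsf G_g-\bar{\mathsf G}$ have norm at most $C\varepsilon$ on mean measures.*

*Proof.* The true and working one-step densities differ by at most $C\varepsilon$. By telescoping, the $l$-step densities differ by at most $Cl\varepsilon$. The density of $\bar{\mathbf B}^l$ is bounded below, so $\|g_l^M\|_\infty\le C\gamma^l$. Comparing (2) with (3) gives the bound $\varepsilon+C\varepsilon\sum_ll\gamma^l$. ∎

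**Lemma 2.** *Fix $\theta\in\Theta$ and let $\varepsilon=\max_u\|p_u-\theta\|_\infty$ over the window. Then*
$$|\mathbb E\psi_t(\theta)-\mathbb E_\pi R_{t+1}|\le C(\varepsilon^k+\gamma^L).$$
*Moreover $|\psi_t(\theta)|\le C$, and altering the data before time $t-j$ changes $\psi_t(\theta)$ by at most $C\gamma^j$.*

*Proof.* The density of $\bar{\mathbf P}^l-\bar{\mathbf P}^\infty=(\bar{\mathbf P}^{l-1}-\bar{\mathbf P}^\infty)\bar{\mathbf P}$ is bounded by $C\gamma^l$, so Lemma 1 applies. If $x$ is balanced, then $x_u\bar{\mathbf P}^\infty=0$, and therefore $x\bar{\mathsf G}=x(I-\bar{\mathsf P})^{-1}$ and $x\bar{\mathsf D}=0$. Lemma 1 gives
$$\|x\mathsf D\|\le C\varepsilon\|x\|\quad\text{for balanced }x.$$

The process $y^0$ changes sign when the two trajectories are exchanged, and $\mathsf P$ and $\mathsf G$ preserve this property. The trajectories are exchangeable, so each $[y^0\mathsf D^j]$ is balanced. It follows that $\|[y^0\mathsf D^k]\|\le C\varepsilon^k$. By (4), $w(I-\mathsf P)=y^0-y^0\mathsf D^k$. Thus $\|[w]-x^*\|\le C\varepsilon^k$, where $x^*=[y^0](I-\mathsf P)^{-1}$.

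Let $d_u$ be the law of one individual's state in the trial, and let $v_u$ be the first marginal of $x^*_u$. The first marginal of $[y^0]_{u+1}$ is $d_uP_u-d_{u+1}$. Hence $v_0=0$ and
$$d_{u+1}+v_{u+1}=(d_u+v_u)P_u.$$
So $d_L+v_L=d_0P_0\cdots P_{L-1}$, which is within $C\gamma^L$ of $d_t^\pi$ by (1). By symmetry the two halves of $\psi_t(\theta)$ have the same mean, and so $\mathbb E\psi_t(\theta)=(d_L+v_L)r_t^\pi+O(\varepsilon^k)$. This proves the first claim.

For the second claim, suppose $\|g_l\|_\infty\le C\gamma_0^l$ and fix $\gamma\in(\gamma_0,1)$. Consider the property that $|y_u|\le C$ and that altering the data before time $u-j$ changes $y_u$ by at most $C\gamma^j$. It holds for $y^0$ and is preserved by $\mathsf P$. It is preserved by $\mathsf G$ because
$$\sum_{l\le j}\gamma_0^l\gamma^{j-l}+\sum_{l>j}\gamma_0^l\le C\gamma^j.$$
Formula (4) uses a fixed number of these operations. ∎

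*Proof of Theorem 1.* Consider one pair.

*Step 1: the working kernel.* We apply Azuma's inequality and a union bound over cells. Outside an event of probability $T^{-10}$, every count $N(I,a,J)$ is within $\sqrt W\log T$ of
$$\sum_v\mathbf 1(S_v\in I,A_v=a)\int_Jp_v(s'\mid S_v,a)\,d\mu(s'),$$
and every total $\sum_JN(I,a,J)$ is at least $\kappa p_{\min}\mu(I)(W-1)-\sqrt W\log T\ge cW\mu(I)$. Each cell has measure at least $cW^{-1/8}$. On this event the histogram therefore differs from every kernel in the window by at most
$$C\{W^{-1/4}\log T+W^{-\beta/(8d)}+(W+L)\delta\}\le T^{-\omega\beta/(9d)}.$$
In particular it lies in $\Theta$. Let $\hat\varepsilon_t\le C$ be the largest error of $\hat\theta_t$ over the window. By the choice of $k$, $\mathbb E\hat\varepsilon_t^{2k}\le CT^{-2}$.

*Step 2: the risk.* Let $\bar\psi_t(\theta)=\mathbb E\psi_t(\theta)$ and $\xi_t=\psi_t(\hat\theta_t)-\bar\psi_t(\hat\theta_t)$. Only $O(T^{1/4})$ time points are omitted from the estimator. By Lemma 2 and Step 1, the error of the pair's estimate is
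$$T^{-1}\sum_t\xi_t+e,\qquad\mathbb Ee^2\le CT^{-3/2}.\tag{10}$$

For $j\le2L$, the kernel $\hat\theta_t$ is $\mathcal F_{t-j}$-measurable. For fixed $\theta$, Lemma 2 approximates $\psi_t(\theta)$ within $C\gamma^{j/2}$ by a function of the data from time $t-\lfloor j/2\rfloor$ onward. Mixing then gives $|\mathbb E(\xi_t\mid\mathcal F_{t-j})|\le C\gamma^{j/2}$. After redefining $\gamma$, we obtain
$$|\mathbb E\xi_t|\le C\gamma^L,\qquad|\mathbb E\xi_t\xi_{t'}|\le C\gamma^{\min(|t-t'|,L)}.\tag{11}$$
So one pair has variance at most $C/T$ and bias at most $CT^{-3/4}$. Averaging $n'$ independent pairs gives mean squared error at most $C/(nT)+CT^{-3/2}$, which proves the first claim.

*Step 3: normality.* Divide time into alternating long blocks of length $\lceil T^{1/3}\rceil$ and short blocks of length $W+4L$. By (11), the sum of $\xi_t$ over the short blocks has second moment $o(T)$. The long-block sums depend on data segments that are at least $L$ steps apart, so by mixing they may be replaced by independent copies. Each is bounded by $CT^{1/3}=o(\sqrt T)$. By (11), their variances add to $\mathbb E(\sum_t\xi_t)^2+o(T)$, which is at least $cT$ by (10) and the hypothesis. Lindeberg's theorem applies.

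*Step 4: the variance estimate.* By (1), $|\mathbb E_\pi R_{t+1}-\eta(\hat\theta_t)|\le C(\hat\varepsilon_t+\gamma^L)$. With Lemma 2, this gives $|\hat\xi_t-\xi_t|\le C(\hat\varepsilon_t+\gamma^L)$. Replacing $\hat\xi$ by $\xi$ therefore changes $T^{-1}\sum_{|t-t'|\le L}\hat\xi_t\hat\xi_{t'}$ by $o_P(1)$. By (11), the resulting sum has mean $T^{-1}\mathbb E(\sum_t\xi_t)^2+o(1)$. By mixing, its variance is $O(WL^2/T)=o(1)$. Summing over the $n'$ pairs and applying Slutsky's lemma completes the proof. ∎

## Supplement B: Proof of Theorem 3(i)

**Lemma 3.** *The sequences $M_l$ of Section 4.3 are bounded by $C\gamma^l$, uniformly on $\Theta$. The array $\Xi(\theta)$ has bounded derivatives of every fixed order on $\Theta$.*

*Proof.* For $\theta\in\Theta$, the eigenvalues of $\bar B$ and $\bar P$ on vectors of mass zero have modulus at most $1-\kappa/2$. By compactness they stay below $1-\kappa/3$ on a complex neighborhood of $\Theta$, taken within the affine space of kernels that integrate to one. On that neighborhood, $\bar B^\infty$, $V$ and $\eta$ are holomorphic.

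Cauchy's formula on the circle $|\zeta|=1-\kappa/4$ shows that the powers of $\bar B$ and $\bar P$ decay geometrically on vectors of mass zero. This covers the rows of $\bar P-\bar B$ and of $I-\bar B^\infty$. The coefficients $c_{l,j}$ also decay geometrically, because
$$\sum_{j<q}c_{l,j}z^j=\frac1{2\pi i}\oint\zeta^l\,\frac{\chi(\zeta)-\chi(z)}{\chi(\zeta)(\zeta-z)}\,d\zeta.$$
The entries of $\bar B^l$ are holomorphic and bounded uniformly in $l$, and they are at least $\kappa/(2|\mathcal S|)$ on $\Theta$. They therefore stay away from zero on a smaller neighborhood. So $\Xi$ is holomorphic and bounded there, and Cauchy's estimates bound its derivatives. ∎

**Lemma 4.** *Let $\theta\in\Theta$ and $\varepsilon\le C$. Suppose that $\|p_u-\theta\|_\infty\le\varepsilon$ throughout the window and that $\|\Xi-\Xi(\theta)\|\le\varepsilon$. For any law of the first state in the window, $w=w(\Xi)$ satisfies*
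$$\|[w]_L-d_t^\pi\|_1\le C(\varepsilon^k+\gamma^L),\qquad\mathbb Ew_L^2\le CL^m,\qquad|w_L|\le CL^m.$$

*Proof.* *Sizes of the operators.* The convolution $\bar{\mathsf F}$ has, at lag $l+1$, the matrix $\sum_jc_{l,j}(\bar P-\bar B)\bar B^j$. The rows of $\bar P-\bar B$ have mass zero, so by the Cayley–Hamilton theorem this matrix equals $(\bar P-\bar B)\bar B^l$. Thus $\bar{\mathsf F}=\bar{\mathsf C}\bar{\mathsf N}$, and so $\bar{\mathsf E}=0$. Also,
$$I-\bar{\mathsf F}=(I-\bar{\mathsf P})(I-\bar{\mathsf B})^{-1},\qquad\bar{\mathsf H}_0=I+\bar{\mathsf C}(I-\bar{\mathsf P})^{-1}=(I-\bar{\mathsf B})(I-\bar{\mathsf P})^{-1},$$
so $\bar{\mathsf Q}=0$. By Lemmas 1 and 3, $\|\mathsf E\|+\|\mathsf Q\|\le C\varepsilon$ and $\|\mathsf H\|\le C$ on mean measures.

The output of $\mathsf C$ is balanced and $\mathsf B$ preserves balance, so the output of $\mathsf E$ is balanced. For a vector $x$ of mass zero, telescoping and (1) give
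$$\|x(B_u\cdots B_{u+l-1}-\bar B^l)\|_1\le Cl\gamma^l\varepsilon\|x\|_1.$$
With Lemma 1, this shows that $\mathsf N-\mathsf N_0$ has norm at most $C\varepsilon$ on balanced sequences. Therefore
$$\|\mathsf U_1\|\le C\varepsilon,\qquad\|\mathsf U_2\|\le C\varepsilon^2.\tag{12}$$

*The mean measure.* Let $d=[\mathbf 1]$ and $x_u^*=d_0P_0\cdots P_{u-1}$. Then $x^*(I-\mathsf P)=d(I-\mathsf B)$, which rearranges to $x^*=d+x^*\mathsf C\mathsf N$. Since $\mathsf C\mathsf N=\mathsf F+\mathsf E\mathsf N$, we get $x^*(I-\mathsf F)=d+x^*\mathsf E\mathsf N$. Apply $\mathsf H$ and use $(I-\mathsf F)\mathsf H=I-\mathsf Q^k$ to obtain
$$x^*=d\,\mathsf H+x^*(\mathsf U_1+\mathsf U_2)+x^*\mathsf Q^k.$$
Iterating this identity $k$ times gives
$$x^*=d\,\mathsf H\sum_{j<k}(\mathsf U_1+\mathsf U_2)^j+O(\varepsilon^k).$$
By (12), each word omitted from (5) contributes $O(\varepsilon^k)$. Finally, $\|x_L^*-d_t^\pi\|_1\le C\gamma^L$ by (1).

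*The size of the weights.* On weight processes use the norm $\max_u(\mathbb Ey_u^2)^{1/2}$. The operations $\mathsf B$, $\mathsf P$ and the transfers are bounded in this norm, and hence so are $\mathsf H$ and $\mathsf U_1$. Next,
$$\mathsf U_2=(\mathsf C\mathsf N-\mathsf F-\mathsf E\mathsf N_0)\mathsf H,\qquad(y\mathsf C\mathsf N)_u=\sum_{v<u}y_v(\rho_v-1).$$
The last sum is a martingale, so $\mathsf U_2$ has norm at most $C\sqrt L$. In the supremum norm the corresponding bound is $CL$. Since $k=2m+2$, each word in (5) contains $\mathsf U_2$ at most $m$ times. ∎

**Lemma 5.** *Let $\varepsilon_0=W^2\delta$. Each array (7) satisfies*
$$\|\hat\Xi_{t,i}\|\le C,\qquad\mathbb E\|\hat\Xi_{t,i}-\Xi(p_t)\|^4\le CW^{-2},\qquad\|\mathbb E\hat\Xi_{t,i}-\Xi(p_t)\|\le C\varepsilon_0.$$
*The same bounds hold with $\hat\Xi_{t+1,0}$ in place of $\hat\Xi_{t,i}$.*

*Proof.* Boundedness follows from Lemma 3. Suppose first that the kernel equals $p_t$ throughout the slot. The successors of successive visits to each state–action pair can then be read from independent i.i.d. sequences. By Azuma's inequality, there are enough visits except with probability $Ce^{-cW}$. Apart from this event, we may treat the frequency estimates as independent and, before projection, unbiased.

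The fourth-moment bound now follows from Lemma 3. Given $\hat\theta_0$, the mean of (7) is the Taylor polynomial of $\Xi$ about $\hat\theta_0$, evaluated at $p_t$. As $\Theta$ is convex, the bias is at most $CW^{-(K'+1)/2}$, which is at most $C\delta$ by (6).

The actual kernels in the slot are within $CW\delta$ of $p_t$. Restoring them changes the law of the slot by at most $CW^2\delta$ in total variation, and $W^2\delta\le CW^{-2}$ by (6). ∎

*Proof of Theorem 3(i).* Define the Bellman error
$$\hat\Delta_t=r_t^\pi+P_t\hat V_{t+1}-\hat V_t-\hat\eta_t.$$
Let $\hat\varepsilon_t$ be $L\delta$ plus the largest distance from $\Xi(p_t)$ among the arrays used at time $t$. All these arrays are $\mathcal F_{t-2L}$-measurable. By Lemma 5 and the equation defining $V(p_t)$,
$$\hat\varepsilon_t\le C,\qquad\mathbb E\hat\varepsilon_t^4\le CW^{-2},\qquad\|\hat\Delta_t\|_\infty\le C\hat\varepsilon_t,\qquad\|\mathbb E\hat\Delta_t\|_\infty\le C\varepsilon_0.$$

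Let $Y_t=\rho_t\{R_{t+1}+\hat V_{t+1}(S_{t+1})-\hat V_t(S_t)-\hat\eta_t\}$, so that $\mathbb E(Y_t\mid\mathcal F_t)=\hat\Delta_t(S_t)$. The summand in (9) equals
$$\hat w_t\{Y_t-\hat\Delta_t(S_t)\}+(\hat\eta_t+d_t^\pi\hat\Delta_t)+\zeta_t,\qquad\zeta_t=\hat w_t\hat\Delta_t(S_t)-d_t^\pi\hat\Delta_t.$$

The first terms are martingale differences. By Lemma 4, applied conditionally on $\mathcal F_{t-2L}$ with $\theta=p_t$, their sum has second moment at most $CTL^m$.

The second term equals $\mathbb E_\pi R_{t+1}+d_{t+1}^\pi\hat V_{t+1}-d_t^\pi\hat V_t$. These terms sum to $T\eta_T^\pi+O(t_0)$, and $t_0=O(T^{1/4})$.

It remains to show that $\mathbb E(\sum_t\zeta_t)^2=o(T)$. Write $\zeta_t=\zeta'_t+\zeta''_t$ with $\zeta_t''=\mathbb E(\zeta_t\mid\mathcal F_{t-2L})$.

The variables $\zeta_t'$ are orthogonal at lags above $2L$, and $\mathbb E\zeta_t'^2\le CL^m/W$. Their sum thus has second moment at most $CTL^{m+1}/W=o(T)$.

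By Lemma 4 and $\sum_Ia_I=1$, we have $|\zeta_t''|\le C(\hat\varepsilon_t^2+\gamma^L)$, so $\mathbb E\zeta_t''^2\le CW^{-2}$. The variable $\zeta_t''$ depends only on the data at times $t-t_0,\dots,t$. By mixing,
$$\operatorname{Var}\Big(\sum_t\zeta''_t\Big)\le CT/W+CT^2\gamma^L=o(T).$$

Finally we bound $\mathbb E\zeta_t''=\mathbb E\zeta_t$. Regard slot $0$ for times $t$ and $t+1$ as a single data segment. At a cost of $CL^m\gamma^L$, we may treat this segment, the other slots and the window as independent. The variable $\zeta_t$ is affine in the arrays of each segment separately, so each array may be replaced by its mean. Every average of these means in (8) is within $C\varepsilon_0$ of $\Xi(p_t)$. Lemma 4 now gives
$$|\mathbb E\zeta_t|\le C\varepsilon_0^{k+1}+CL^m\gamma^L=o(T^{-1/2}),$$
where the last step uses $k+1=2m+3$ and (6). ∎

## Supplement C: Proofs of the Lower Bounds

### C.1 A common construction

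Fix the initial law and a kernel $\bar p$. Let $h_j(s,a,s')$ be finitely many bounded functions with $\int h_j\bar p\,d\mu(s')=0$ for all $(s,a)$. Divide time into blocks of equal length $b$, and use $\bar p$ at the leftover times. Within each block let
$$p_t=\bar p\,\Big(1+\varepsilon\sum_j\sigma_{t,j}h_j\Big),\qquad\sigma_{t,j}\in\{-1,1\},\qquad\varepsilon=cT^{-\alpha}.$$
In both applications below, Assumptions 2 and 3 hold when $c$ is small and $T$ is large.

Let $\phi$ be a polynomial in the signs of one block. We require that it have no constant term and that the factors of each monomial belong to distinct times. Under the prior $\Pi_\vartheta$, the blocks are independent, and the signs of a block have density $1+\vartheta\phi(\sigma/\varepsilon)$ with respect to the uniform law. This is a valid prior if
$$|\vartheta\phi(\sigma/\varepsilon)|\le1\quad\text{for all }\sigma.\tag{13}$$

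Write $Z_t=(S_t,A_t,S_{t+1})$. For one individual, under either policy, the likelihood ratio of a block relative to $\bar p$ is $\prod_t\{1+\varepsilon\sum_j\sigma_{t,j}h_j(Z_t)\}$. Distinct multilinear monomials in the signs are orthonormal. Averaging over $\Pi_\vartheta$ therefore gives the likelihood ratio
$$\prod_{\text{blocks}}\{1+\vartheta\phi(h(Z))\},\tag{14}$$
where $\phi(h(Z))$ is $\phi$ evaluated at $\sigma_{t,j}=h_j(Z_t)$. Applied under $\pi$, formula (14) determines the prior mean of $\eta_T^\pi$.

By (1), changing the signs in one block changes $T\eta_T^\pi$ by at most $Cb\varepsilon$. By the Efron–Stein inequality, the prior variance of $\eta_T^\pi$ is at most $Cb\varepsilon^2/T$. This is $o(1/T)$ when $b=O(\log T)$.

Suppose that the laws of the data under $\Pi_\vartheta$ and $\Pi_0$ have Kullback–Leibler divergence at most $1/8$, and that the prior means of $\eta^\pi_T$ differ by $D\ge cT^{-1/2}$. By Pinsker's inequality, under one of the two priors any estimator falls on the wrong side of the midpoint of these means with probability at least $3/8$. By Chebyshev's inequality, $\eta_T^\pi$ is within $D/4$ of its prior mean with probability tending to one. Hence
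$$\mathcal R_{n,T}(T^{-\alpha})\ge D^2/64\quad\text{for large }T.\tag{15}$$

### C.2 Proof of Theorem 2

Take $\bar p\equiv1$ and $b=k$. If $\mathcal S=[0,1]^d$, let $z$ be the first coordinate of $s$. If $\mathcal S$ is finite, identify it with the points $z\in\{0,1/|\mathcal S|,\dots,1-1/|\mathcal S|\}$. Let $f_0=1$, and let $f_1,\dots,f_{2n}$ list the functions $\sqrt2\cos(2\pi jz)$ and $\sqrt2\sin(2\pi jz)$ for $1\le j\le n$. These functions are orthonormal, and $\sum_{j\ge1}f_j^2=2n$.

Take $r=f_1(s')/\sqrt2$. For $0\le i\le2n$ and $1\le j\le2n$, let $h_{ij}=\mathbf 1(a=1)f_i(s)f_j(s')$. Put
$$\phi(\sigma)=\sum_{j_1,\dots,j_{k-1}=1}^{2n}\sigma_{1,(0,j_1)}\,\sigma_{2,(j_1,j_2)}\cdots\sigma_{k,(j_{k-1},1)}.$$
For one individual who is always treated, $\phi(h(Z))=(2n)^{k-1}f_1(S_{k+1})$. By (14),
$$D=\frac{\lfloor T/k\rfloor}T\cdot\frac{\vartheta(2n)^{k-1}}{\sqrt2}.$$

For $n$ individuals, expand the likelihood ratio of a block in powers of $\varepsilon$. Terms of order below $k$ are orthogonal to $\phi$. The prior average of the ratio is therefore $\ell_0+\vartheta\{U+O(\varepsilon)\}$. Here $\ell_0=1+O(\varepsilon)$ does not depend on $\vartheta$, and $U$ is $\phi$ evaluated at the sums of $h(Z_t)$ over individuals. In matrix form,
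$$U=\mathbf 1^\top\Lambda_1\Gamma_2\Lambda_2\cdots\Gamma_k\Lambda_k\,\mathbf f.$$
In this formula $\Lambda_t$ is the diagonal matrix of treatment indicators at time $t$, $\Gamma_t$ has entries $\sum_{j\ge1}f_j(S_t^i)f_j(S_t^{i'})$, and $\mathbf f$ has entries $f_1(S^i_{k+1})$.

Under $\bar p$ these factors are independent of each other and of the earlier data. They satisfy
$$\mathbb E\Lambda_t^2=I/2,\qquad\mathbb E\Gamma_t^2=\{4n^2+2n(n-1)\}I,\qquad\mathbb E\mathbf f\mathbf f^\top=I.$$
Therefore
$$v:=\mathbb EU^2=n2^{-k}\{4n^2+2n(n-1)\}^{k-1}\le\frac n2\,(2n)^{2k-2}\,(3/4)^{k-1}.$$

By the chain rule, and since the $\chi^2$ divergence bounds the Kullback–Leibler divergence, the divergence between the two laws of the data is at most $(T/k)\vartheta^2v\{1+o(1)\}$. Take $\vartheta^2=k/(16Tv)$. Condition (13) holds for large $T$ because $k\alpha<1/2$. Then
$$D^2\ge\{1-o(1)\}\frac{(4/3)^{k-1}}{16nkT},$$
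and (15) completes the proof. ∎

### C.3 Proof of Theorem 3(ii)

Choose $f:\mathcal S\to\{-1,1\}$ whose two level sets differ in size by at most one. Let $\nu$ be the density that is constant on each level set and gives each mass $1/2$. Take $r=f(s')$ and
$$\bar p(s'\mid s,a)=\nu(s')\{1+f(s)f(s')/2\},$$
whose values lie in $[3/8,9/4]$. Write $x_t=f(S_t)$ and $e_t=x_{t+1}-x_t/2$. Under $\bar p$, the innovation $e_t$ has conditional mean $0$ and conditional variance $3/4$. As the functions $h_j(Z_t)$ we use
$$e_t,\qquad x_te_t,\qquad A_te_t,\qquad A_tx_te_t.\tag{16}$$

For $m=0$, compare the constant kernels $\bar p$ and $\bar p(1+cT^{-1/2}e)$. For small $c$ their divergence is at most $1/8$, and their values of $\eta_T^\pi$ differ by order $T^{-1/2}$. This gives the bound $c/T$. From now on let $m\ge1$.

*Step 1: imitating delayed treatment effects.* Since $x_t^2=1$, we have $e_u(x_{u+1}+x_u/2)=3/4$. For any $u'>u$, the recursion $x_{v+1}=x_v/2+e_v$ can be solved backward from time $u'$ to express $x_{u+1}$. This gives the pathwise identity
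$$\tfrac34A_u=A_ue_u\Big\{\tfrac12x_u+2^{u'-u-1}x_{u'}-\sum_{u<v<u'}2^{v-u}e_v\Big\}.\tag{17}$$

Given $u_1<\dots<u_m<u_{m+1}=t$, apply (17) with $(u,u')=(u_i,u_{i+1})$ to each treatment in the product $A_{u_1}\cdots A_{u_m}e_t$, and expand. Each resulting term has one innovation at each of the times $u_1,\dots,u_{m+1}$, and at most one innovation inside each of the $m$ gaps. All factors $x$ and $A$ occur at the times $u_i$. Using $x^2=1$, each term is therefore a product of at most $2m+1$ functions from (16), taken at distinct times. The absolute values of the coefficients sum to at most $C2^{t-u_1}$.

Use blocks of length $b=2b'$. By the preceding paragraph there is an admissible polynomial $\phi$, of degree at most $2m+1$, such that
$$\phi(h(Z))=U:=\Big(\sum_{1\le u_1<\dots<u_m\le b'}A_{u_1}\cdots A_{u_m}\Big)\Big(\sum_{b'<t\le2b'}e_t\Big).$$
With $N=\binom{b'}m$, the absolute values of its coefficients sum to at most $CNb'4^{b'}$.

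Take $\vartheta=\frac12(TN)^{-1/2}$ and $b'=\lfloor c_1\log T\rfloor$. Then
$$|\vartheta\phi(\sigma/\varepsilon)|\le C\sqrt N\,b'\,4^{b'}\,T^{(2m+1)\alpha-1/2}.$$
Since $(2m+1)\alpha<1/2$, this tends to zero when $c_1$ is small enough. So (13) holds.

*Step 2: the laws of the data.* By (14), the data under $\Pi_0$ have exactly the law given by $\bar p$. Under this law the treatments are independent fair signs and are independent of the states. Given the history before a block, $U$ therefore has second moment $\frac34Nb'$. By the chain rule and the $\chi^2$ bound, the divergence between the two laws of the data is at most
$$\frac T{2b'}\,\vartheta^2\cdot\frac34Nb'=\frac3{32}<\frac18.$$

*Step 3: the estimands.* Under $\pi$ all treatments equal $1$, so $U=N\sum_{b'<t\le2b'}e_t$. By (14), passing from $\Pi_0$ to $\Pi_\vartheta$ raises the mean of $e_t$ from $0$ to $\frac34\vartheta N$ at every time in the second half of a block. At all other times the mean stays zero. Now
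$$R_{t+1}=2^{-t}x_1+\sum_{v\le t}2^{v-t}e_v,$$
and at least a third of all time points lie in second halves. Hence
$$D\ge\frac{\vartheta N}4=\frac18\sqrt{\frac NT}.$$
By (15), $\mathcal R_{1,T}(T^{-\alpha})\ge cN/T\ge c(\log T)^m/T$. ∎

## References

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Glynn, P. W. and Rhee, C.-H. (2014). Exact estimation for Markov chain equilibrium expectations. *Journal of Applied Probability* 51A.

Hu, Y. and Wager, S. (2022). Switchback experiments under geometric mixing. arXiv preprint.

Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics* 51.

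Johari, R., Peng, T. and Xing, W. (2025). Estimation of treatment effects under nonstationarity via the truncated policy gradient estimator. arXiv:2506.05308, revised 2026.

Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *Journal of Machine Learning Research* 21.

Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research* 70.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint.

Liao, P., Klasnja, P. and Murphy, S. (2021). Off-policy estimation of long-term average outcomes with applications to mobile health. *Journal of the American Statistical Association* 116.

Liao, P., Qi, Z., Wan, R., Klasnja, P. and Murphy, S. (2022). Batch policy learning in average reward Markov decision processes. *Annals of Statistics* 50.

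Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *ICML*.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv preprint.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Rowland, M., Harutyunyan, A., van Hasselt, H., Borsa, D., Schaul, T., Munos, R. and Dabney, W. (2020). Conditional importance sampling for off-policy learning. *AISTATS*.

Shi, C., Zhang, S., Lu, W. and Song, R. (2022). Statistical inference of the value function for reinforcement learning in infinite-horizon settings. *Journal of the Royal Statistical Society, Series B* 84.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika* 83.

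Xie, T., Ma, Y. and Wang, Y.-X. (2019). Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. *NeurIPS*.

Yin, M. and Wang, Y.-X. (2020). Asymptotically efficient off-policy evaluation for tabular reinforcement learning. *AISTATS*.
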